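# Short proofs of three theorems of Diaconis and Freedman on Bayes estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diaconis and Freedman showed that the Bayes estimate of location can oscillate between two wrong values when the error distribution has a Dirichlet prior with Cauchy base measure. We give a short proof, which covers the plain and symmetrized priors together and applies to an explicit class of error densities. It rests on reflecting the likelihood about the origin and needs no asymptotic expansion. We also give short proofs of their theorem relating consistency to merging in identifiable models, and of their theorem on the derivative of the posterior for bounded likelihoods.

## 1. Inconsistency of Bayes rules

A statistician who puts a diffuse prior on an unknown distribution may expect the data to correct its defects. Diaconis and Freedman (1986a) showed that this can fail in the location model
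$$X_i=\theta+\varepsilon_i ,$$
where the errors are independent with unknown distribution $F$.

Give $\theta$ the standard normal density $\varphi$. Independently, let $G$ be a Dirichlet process with parameter measure $c\,g(x)\,dx$, where $c>0$ and $g(x)=1/[\pi(1+x^2)]$. The *plain* prior takes $F=G$. The *symmetrized* prior takes $F(A)=\frac12[G(A)+G(-A)]$. Write $\pi_n$ for the posterior law of $\theta$ given $X_1,\dots,X_n$. Its mean $\hat\theta_n$ is the Bayes estimate.

Now suppose that the true $\theta$ is 0, and that the $X_i$ are independent with a density $h$ such that
$$h\text{ is even},\qquad h=0\text{ off }[-b,b]\text{ with }b=\tfrac43,\qquad \int\frac{1-x^2}{(1+x^2)^2}\,h(x)\,dx<0. \tag{1.1}$$

**THEOREM 1.** *There are $C^\infty$ densities that satisfy (1.1) and have a strict global maximum at 0. For every $h$ satisfying (1.1) there is a $\gamma>0$ such that the following hold, for either prior and every $\eta\in(0,\gamma)$.*

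*(a) Almost surely, $\pi_n\{|\theta-\gamma|<\eta\}+\pi_n\{|\theta+\gamma|<\eta\}\to1$.*

*(b) Each of these two masses converges in law to the uniform distribution on $\{0,1\}$, and $\hat\theta_n$ converges in law to the uniform distribution on $\{-\gamma,\gamma\}$.*

*(c) Almost surely, each of the two masses has lim sup equal to 1, while $\limsup\hat\theta_n=\gamma$ and $\liminf\hat\theta_n=-\gamma$.*

Apart from the explicit condition (1.1), this is the inconsistency theorem of Diaconis and Freedman, whose proof occupies a companion paper (1986b). The form of the posterior is taken from their work and is rederived below. So is the idea of placing most of the mass of $h$ near two points beyond $\pm1$, which goes back to Freedman and Diaconis (1982).

Concentration of a posterior in an incorrect model was studied by Berk (1966), and part (a) follows his approach. Bunke and Milhaud (1998) exhibit an inconsistent posterior mean in a normal model with two best-fitting parameters. Linero (2026) gives an elementary example of inconsistency for a different prior, with a random Dirichlet concentration parameter.

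The present proof saves work in three places.

1. One derivative shows that the expected log likelihood has exactly two maxima. No perturbation of a discrete example is needed.
2. Posterior masses are computed only up to powers of $n$, the accuracy familiar from Schwarz (1978). Consequently the atoms of the symmetrized posterior need only be counted.
3. Reflection traps the difference of the two maximized log likelihoods between two values of one centered process. Such differences are known to be asymptotically normal in regular models (Vuong, 1989). Here this follows without a Taylor expansion or a rate of convergence for the maximizers.

Section 2 proves Theorem 1. Section 3 states the other two principal results of Diaconis and Freedman (1986a), which are proved in Appendices A and B. No lemma of theirs is assumed. I had only part of their appendices at hand, so the formulations are my own. The account of their remaining text relies on memory and, for merging, on Petrone, Rousseau and Scricciolo (2012).

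## 2. The location problem

The log likelihood of the Cauchy location model is, up to a constant,
$$\ell_n(\theta)=-\sum_{i=1}^n\log[1+(X_i-\theta)^2].$$
The first lemma says that both priors lead to this likelihood. Throughout, $C$ is a sufficiently large constant that depends neither on $n$ nor on the data.

**LEMMA 2.1.** *Almost surely, $\pi_n(d\theta)$ is proportional to $e^{\ell_n(\theta)}m_n(d\theta)$, where the measure $m_n$ depends symmetrically on $X_1,\dots,X_n$, has no atom at 0, and satisfies*
$$m_n(d\theta)\ge\varphi(\theta)\,d\theta,\qquad \int(1+|\theta|)\,m_n(d\theta)\le Cn^2. \tag{2.1}$$

**PROOF.** We use the urn description of a sample $Y_1,\dots,Y_n$ from $G$ (Blackwell and MacQueen, 1973). Given its predecessors, $Y_{k+1}$ is a fresh draw from $g$ with chance $c/(c+k)$, and it copies each predecessor with chance $1/(c+k)$. If $p$ is the chance of no ties, then $p/c$ is the chance that a specified pair is the only tie. Given the pattern of ties, the distinct values are independent with density $g$.

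Let $W$ be the set of $x\in\mathbb R^n$ with distinct coordinates and distinct midpoints $\theta_{ij}=(x_i+x_j)/2$, $i<j$. Its complement is Lebesgue null. We compute the Bayesian's joint law of $\theta$ and the data on $\mathbb R\times W$. For either prior, samples without ties contribute
$$p\,\varphi(\theta)\prod_k g(x_k-\theta)\,d\theta\,dx .$$
For the plain prior nothing else contributes, so $m_n(d\theta)=\varphi(\theta)\,d\theta$.

For the symmetrized prior, $\varepsilon_k=\pm Y_k$ with independent fair signs. A tie $Y_i=Y_j$ forces $x_i=x_j$ or $\theta=\theta_{ij}$. On $W$, therefore, at most one pair is tied, and its signs are opposite. For a specified pair this has chance $p/(2c)$. The linear map from $(\theta,(\varepsilon_k)_{k\ne j})$ to $x$ then has Jacobian 2, so the pair contributes
$$\frac p{4c}\,\varphi(\theta_{ij})\prod_{k\ne j}g(x_k-\theta_{ij})\,dx,\qquad\text{located at }\theta=\theta_{ij}.$$
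Thus $m_n$ acquires an atom of mass $\varphi(\theta_{ij})/[4c\,g(x_j-\theta_{ij})]$ at each midpoint. For data from $h$, these fewer than $n^2$ atoms have uniformly bounded masses, and almost surely they lie in $[-b,b]\setminus\{0\}$.

The marginal density of the data is positive on $W$. Hence all versions of the posterior agree almost surely under $h$. ∎

Let $H(\theta)=E\log[1+(X_1-\theta)^2]$. This is an even function.

**LEMMA 2.2.** *On $[0,b]$ the function $H$ has a unique minimizer $\gamma$, and $0<\gamma<b$.*

**PROOF.** Put $u=1+\theta^2$, $y=X_1^2$, and
$$K=[1+(X_1-\theta)^2][1+(X_1+\theta)^2]=(u-y)^2+4y.$$
By symmetry $H=\frac12E\log K$, so $u\,dH/du=E[u(u-y)/K]$. This is negative at $\theta=0$ by (1.1), and positive at $\theta=b$, where $u>y$. It is strictly increasing in between, because
$$\frac{\partial}{\partial u}\,\frac{u(u-y)}K=\frac{y\,[\,4(u+1)-(u-y-2)^2\,]}{K^2},$$
and the bracket is at least $8-(25/9)^2>0$ for $1\le u\le 25/9$ and $0\le y\le16/9$. So $dH/du$ changes sign exactly once. ∎

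**PROOF OF THEOREM 1.** *The smooth example.* Let $h_1$ be an even $C^\infty$ density supported in $1\le|x|\le b$. It satisfies (1.1). Let $h_0$ be an even $C^\infty$ density supported in $[-1,1]$, with a strict global maximum at 0. For small $w>0$, the density
$$h(x)=(1-w)h_1(x)+w^{-1}h_0(x/w^2)$$
still satisfies (1.1), since the second term has mass $w$. It has a strict global maximum at 0, since that term has height $h_0(0)/w$.

Now let $h$ be any density satisfying (1.1).

*Replacing integrals by maxima.* The function $\ell_n$ increases on $(-\infty,-b]$ and decreases on $[b,\infty)$. So there are $s_n,t_n\in[0,b]$ such that $s_n$ maximizes $\ell_n$ on $[0,\infty)$ and $-t_n$ maximizes it on $(-\infty,0]$. Take the smallest such numbers. By (2.1),
$$\frac{e^{\ell_n(s_n)}}{Cn}\le\int_0^\infty e^{\ell_n}\,dm_n\le Cn^2e^{\ell_n(s_n)}. \tag{2.2}$$
For the lower bound, integrate over $[s_n,s_n+1/n]$ and use $|\ell_n'|\le n$. The same bounds hold on the negative half-line, with $-t_n$ in place of $s_n$. Writing $q_n=\pi_n\{\theta>0\}$, we get
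$$\log\frac{q_n}{1-q_n}=\ell_n(s_n)-\ell_n(-t_n)+O(\log n). \tag{2.3}$$

*Part (a).* By the strong law, almost surely $\ell_n/n\to-H$ at every rational point. These functions have Lipschitz constant 1, so the convergence is uniform on $[-b,b]$. Lemma 2.2 then gives $s_n\to\gamma$ and $t_n\to\gamma$.

Let $B=\{\theta:||\theta|-\gamma|\ge\eta\}$. We may take $\eta$ so small that $\pm b\in B$. Then the maximum of $\ell_n$ on $B$ is attained in $[-b,b]$. By Lemma 2.2 and uniform convergence, there is a $\kappa>0$ such that eventually $\ell_n\le\ell_n(s_n)-\kappa n$ on $B$. By (2.1) and (2.2),
$$\int_B(1+|\theta|)\,\pi_n(d\theta)\le C^2n^3e^{-\kappa n}\to0 .$$
This proves (a). As $\eta$ can be arbitrarily small, it also shows that, almost surely,
$$\pi_n\{|\theta-\gamma|<\eta\}=q_n+o(1),\qquad \hat\theta_n=\gamma(2q_n-1)+o(1), \tag{2.4}$$
the first relation holding for every $\eta\in(0,\gamma)$.

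*Part (b).* Put
$$S_n(\theta)=\ell_n(\theta)-\ell_n(-\theta)=\sum_{i=1}^n\log\frac{1+(X_i+\theta)^2}{1+(X_i-\theta)^2}.$$
Since $\ell_n(t_n)\le\ell_n(s_n)$ and $\ell_n(-s_n)\le\ell_n(-t_n)$,
$$S_n(t_n)\le\ell_n(s_n)-\ell_n(-t_n)\le S_n(s_n). \tag{2.5}$$
The summands of $S_n(\theta)$ and of $S_n'(\theta)$ are odd in $X_i$, so they have mean 0. Those of $S_n'(\theta)$ are bounded by 2, so $E\,S_n'(\theta)^2\le4n$. For all $\theta\in[0,b]$, the Cauchy–Schwarz inequality gives
$$\frac{[S_n(\theta)-S_n(\gamma)]^2}{n}\le|\theta-\gamma|\cdot\frac1n\int_0^bS_n'(t)^2\,dt .$$
The last factor does not involve $\theta$ and has mean at most $4b$. Since $s_n,t_n\to\gamma$, both ends of (2.5) equal $S_n(\gamma)+o_P(\sqrt n)$. By (2.3) and the central limit theorem,
$$\frac1{\sqrt n}\log\frac{q_n}{1-q_n}\to N(0,\sigma^2)\quad\text{in law}.$$
Here $\sigma>0$, because a summand of $S_n(\gamma)$ vanishes only when $X_i=0$. So $q_n$ converges in law to the uniform distribution on $\{0,1\}$. Now use (a) and (2.4).

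*Part (c).* Fix $r\in(0,1)$. Since $P\{q_n>r\}\to\frac12$, the event that $q_n>r$ infinitely often has probability at least $\frac12$. This event is invariant under finite permutations of the independent, identically distributed $X_i$. By the zero–one law of Hewitt and Savage (1955), its probability is 1. Hence $\limsup q_n=1$ almost surely, and likewise $\liminf q_n=0$. Again use (a) and (2.4). ∎

**REMARKS.** (1) The value $4/3$ and the integral condition in (1.1) serve only to prove Lemma 2.2. Conclusions (a)–(c) therefore hold for every even, compactly supported density for which $H$ has exactly two global minimizers $\pm\gamma$.

(2) The proof uses only that $\varphi$ is positive and continuous, with a finite first moment. After a translation, it covers any true value of $\theta$.

## 3. Agreement between Bayesians

Two further results concern statisticians who start from different priors. From now on, $\lambda f$ means $\int f\,d\lambda$, the measure $f\lambda$ has density $f$ with respect to $\lambda$, and $e_\theta$ is point mass at $\theta$. Convergence of probabilities is weak-star.

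Let $\mathcal X$ and $\Theta$ be Borel subsets of Polish spaces. Given $\theta\in\Theta$, the observations are independent with law $Q_\theta$ on $\mathcal X$. For a prior $\nu$, let $P_\nu$ be the joint law of parameter and data, and let $\nu_n$ be the posterior. The predictive law of the future is $U(\nu_n)$, where
$$U(\lambda)=\int Q_\theta^\infty\,\lambda(d\theta).$$

Say that $\alpha_n$ and $\beta_n$ *merge* if $\alpha_nf-\beta_nf\to0$ for all bounded continuous $f$. Only one property of this definition will be used:
$$\text{if }\beta_n\to\beta,\text{ then }\alpha_n\text{ and }\beta_n\text{ merge exactly when }\alpha_n\to\beta. \tag{3.1}$$
So the next theorem also holds if merging is defined by any metric for the weak-star topology, or by bounded continuous functions of the probabilities.

Fix a prior $\mu$ and a version $\mu_n$ of its posterior. Consider three conditions:

(i) For every $\theta$, $\mu_n\to e_\theta$ almost surely under $Q_\theta^\infty$.

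(ii) For every $\nu$, the posteriors $\mu_n$ and $\nu_n$ merge almost surely under $P_\nu$.

(iii) For every $\nu$, the predictive laws $U(\mu_n)$ and $U(\nu_n)$ merge almost surely under $P_\nu$.

**THEOREM 2.** *Suppose $\theta\mapsto Q_\theta$ is one-to-one and Borel. Then (i) and (ii) are equivalent. If the map is continuous, they imply (iii). If its inverse is continuous, (iii) implies them.*

This corresponds to Theorem A.1 of Diaconis and Freedman (1986a). Their proof shows that $U$ is a homeomorphism, by compactifying the sample space, invoking uniqueness in de Finetti's theorem, and passing back to Borel subsets. Appendix A replaces those steps by a single test function of two coordinates. The device is familiar from propagation of chaos (Sznitman, 1991, Proposition 2.2).

For the last result, hold the data fixed in a dominated model, and let $f(\theta)\ge0$ be the measurable likelihood. The posterior is $T(\mu)=N(\mu)/D(\mu)$, where $N(\mu)=f\mu$ and $D(\mu)=\mu f$. A perturbation $\delta$ is a finite signed measure with $\delta(\Theta)=0$. Its norm is $\|\delta\|=|\delta|(\Theta)$, and operator norms are taken over these perturbations.

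**THEOREM 3.** *Suppose $f$ is bounded and $D(\mu)>0$.*

*(a) As $\|\delta\|\to0$, we have $T(\mu+\delta)=T(\mu)+\dot T_\mu(\delta)+O(\|\delta\|^2)$ in norm, where*
$$\dot T_\mu(\delta)=\frac{N(\delta)}{D(\mu)}-\frac{N(\mu)D(\delta)}{D(\mu)^2}.$$

*(b) $\|\dot T_\mu\|\le\sup f/D(\mu)$.*

*(c) $\|\dot T_\mu\|\ge f(\theta)/D(\mu)$ for every $\theta$ with $\mu\{\theta\}=0$.*

This is their Theorem 4. The proof in Appendix B needs no dominating measure, no positive parts, and no reduction by sign. It writes the derivative as a multiple of the accept–reject kernel used in particle filtering (Del Moral, 2004). That kernel also gives Lipschitz bounds for $T$; see Del Moral, Hu and Wu (2012). The argument yields the exact norm when the prior has atoms, a case for which Diaconis and Freedman give a supremum over pairs of points.

## APPENDIX A

**Consistency and merging.** We prove Theorem 2. The starting point is the theorem of Doob (1949):
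$$\nu_n\to e_\theta\quad\text{almost surely under }P_\nu. \tag{A.1}$$

For completeness, here is the usual argument. On a separable metric space, some countable family of bounded continuous functions determines weak-star convergence (Parthasarathy, 1967, Section II.6). Let $g_1,g_2,\dots$ be such a family on $\mathcal X$. The map $\theta\mapsto(Q_\theta g_k)_k$ is a Borel injection between standard Borel spaces, so it has Borel range and Borel inverse (Kechris, 1995, Corollary 15.2). By the strong law, then, $\theta$ is almost surely a Borel function of the data sequence. Martingale convergence gives $\nu_nf\to f(\theta)$ almost surely for each bounded Borel $f$. Letting $f$ run through a countable determining family on $\Theta$ proves (A.1).

By (A.1) and (3.1), condition (ii) says that
$$\int Q_\theta^\infty\{\mu_n\to e_\theta\}\,\nu(d\theta)=1\quad\text{for every }\nu .$$
This is equivalent to (i), since $\nu$ may be a point mass.

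If $\theta\mapsto Q_\theta$ is continuous, so is $\theta\mapsto Q_\theta^\infty$, and hence so is $U$. Under (i), both $U(\mu_n)$ and $U(\nu_n)$ then converge to $Q_\theta^\infty$, almost surely under $P_\nu$. This gives (iii).

Finally, assume (iii) and take $\nu=e_t$. Then $U(\mu_n)\to Q_t^\infty$ for $Q_t^\infty$-almost every data sequence. Fix such a sequence. For bounded continuous $g$ on $\mathcal X$, integrate the test function $[g(x_1)-Q_tg][g(x_2)-Q_tg]$ against $U(\mu_n)$ to get
$$\int(Q_\theta g-Q_tg)^2\,\mu_n(d\theta)\to0 .$$
By Chebyshev's inequality, $\mu_n\{\theta:|Q_\theta g-Q_tg|<\eta\}\to1$ for each $\eta>0$. If $Q_\theta\mapsto\theta$ is continuous, every neighborhood of $t$ contains a finite intersection of sets of this form. So $\mu_n\to e_t$, which is (i). ∎

## APPENDIX B

**Differentiating Bayes' rule.** We prove Theorem 3. Rescale $f$ so that $\mu f=1$, which does not change $T$. Put $P=T(\mu)=f\mu$ and $M=\sup f$. The proposed derivative becomes
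$$R\delta=f\delta-(\delta f)P .$$

*The upper bound.* Since $\delta(\Theta)=0$, the number $-\delta f$ equals $\delta(M-f)$. Therefore
$$\|R\delta\|\le\int f\,d|\delta|+\int(M-f)\,d|\delta|=M\|\delta\|. \tag{B.1}$$

*Differentiability.* If $M\|\delta\|<1$, then
$$T(\mu+\delta)-T(\mu)=\frac{P+f\delta}{1+\delta f}-P=\frac{R\delta}{1+\delta f}.$$
As $|\delta f|\le M\|\delta\|$, this is $R\delta+O(\|\delta\|^2)$. Parts (a) and (b) follow.

*The lower bound.* We have $R(e_\theta-\mu)=f(\theta)(e_\theta-P)$. If $\mu\{\theta\}=0$, then $e_\theta-\mu$ and $e_\theta-P$ both have norm 2. This proves (c). ∎

**REMARK.** The norm can be found for every prior. Suppose $\Theta$ has at least two points, keep the normalization $\mu f=1$, and put $M'=\sup_{s\ne t}\min\{f(s),f(t)\}$. If $M'=M$, then $\|R\|=M$. If $M'<M$, then $f$ has a unique maximizer $t$, and
$$\|R\|=M-(M-M')P\{t\}.$$

For the lower bounds, a measure of total mass 0 has norm at least twice its mass at any point. Applying this to $R(e_t-e_s)$ gives
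$$\|R\|\ge(1-P\{t\})f(t)+P\{t\}f(s)\qquad\text{for all }s\ne t .$$
Taking suprema gives the lower bound in each case, and (B.1) completes the first case.

In the second case, write $f=k+(M-M')1_{\{t\}}$ with $0\le k\le M'$. Then
$$R\delta=[k\delta-(\delta k)P]+(M-M')\,\delta\{t\}\,(e_t-P).$$
The bracket has norm at most $M'\|\delta\|$, as in (B.1). Also $|\delta\{t\}|\le\frac12\|\delta\|$ and $\|e_t-P\|=2(1-P\{t\})$. Adding the two bounds gives the stated value.
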